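# Second-Order Limits of the Lin–Fukushima Relaxation for Programs with Symmetric Cone Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin and Fukushima proved that, under the MPEC-LICQ, stationary points of their relaxation accumulate at M-stationary points if the reduced Hessians are uniformly bounded below. We extend the relaxation and this theorem from the nonnegative orthant to all symmetric cones, including second-order and semidefinite cones. The lower bound may diverge like $o(1/\epsilon)$, where $\epsilon$ is the relaxation parameter. Under the MPEC-LICQ, the M-stationary points are exactly the limits of asymptotically stationary sequences with such a bound. Under the weaker MPEC-MFCQ, the limiting multiplier satisfies the normal cone condition of M-stationarity after a correction of rank at most $\kappa+\nu$. Here $\kappa$ is the rank deficiency of the active constraints and $\nu$ is the number of eigenvalues exempted from the bound. Examples show that neither $o(1/\epsilon)$ nor $\kappa+\nu$ can be improved in general.

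**Key words.** Complementarity constraints, symmetric cone, relaxation method, M-stationarity, B-stationarity.

## 1. Introduction

Lin and Fukushima [1] approximate the constraints $G(z)\ge0$, $H(z)\ge0$, $G(z)^TH(z)=0$ by
$$\Phi_{\epsilon,i}(z):=(G_i(z)+\epsilon)(H_i(z)+\epsilon)-\epsilon^2\ge0,\qquad \Psi_{\epsilon,i}(z):=G_i(z)H_i(z)-\epsilon^2\le0. \tag{1}$$
Their Theorems 3.4 and 3.5, whose proofs were corrected in [2], concern a limit of stationary points at which the MPEC-LICQ holds. The limit is M-stationary if the Hessians of the Lagrangians have a uniform lower bound on the tangent spaces. It is B-stationary if the bound holds on the whole space.

We study the more general problem
$$\min f(z)\quad\text{s.t.}\quad g(z)\le0,\quad h(z)=0,\quad (G(z),H(z))\in\Omega, \tag{2}$$
where $\Omega=\{(x,y)\in K\times K:\langle x,y\rangle=0\}$ and $K$ is the cone of squares of a Euclidean Jordan algebra $(V,\circ)$ with unit $e$. The functions $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^p$, $h:\mathbb R^n\to\mathbb R^q$ and $G,H:\mathbb R^n\to V$ are twice continuously differentiable. Our relaxed problem, in the variables $(z,s)$, is
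$$\begin{aligned}\min\ f(z)\quad\text{s.t.}\quad& g(z)\le0,\quad h(z)=0,\quad s\in K,\quad \epsilon e-s\in K,\\ &(G(z)+s)\circ(H(z)+s)=\epsilon^2e,\quad G(z)+s,\ H(z)+s\in\operatorname{int}K.\end{aligned} \tag{3}$$
The variable $s$ is determined by $z$. For $K=\mathbb R^m_+$, eliminating it gives exactly (1).

For the orthant, the use of second-order conditions goes back to Fukushima and Pang [3] and Scholtes [4]. Hoheisel, Kanzow and Schwartz [5] showed that the MPEC-MFCQ suffices for C-stationarity of the limits of (1). Inexact solutions and weaker constraint qualifications are studied in [6, 7]. Lämmel and Shikhman [8] relate negative Hessian eigenvalues of Scholtes' relaxation to negative multiplier pairs, at nondegenerate limits satisfying the MPEC-LICQ. The equation in (3) is a shifted Chen–Harker–Kanzow–Smale smoothing equation. Such shifts are used for the orthant by Wang and Biegler [9], who also give second-order convergence results.

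For nonpolyhedral cones, stationarity concepts and the MPEC-LICQ were developed by Ding, Sun and Ye [10] and by Ye and Zhou [11]. Yan and Fukushima [12] obtained C-stationary limits for a smoothing method over symmetric cones. To our knowledge, M-stationarity has not previously been derived from a curvature bound for a relaxation or smoothing method over general symmetric cones. The difficulty is that M-stationarity is no longer a sign condition on separate pairs, because the multipliers need not commute with the iterates.

Our main result, Theorem 3.1, extends [1, Theorem 3.4] in three ways.

- It holds for every symmetric cone.
- The curvature bound may diverge like $o(1/\epsilon)$. Under the MPEC-LICQ, this leads to a characterization of M-stationarity (Theorem 3.2).
- It needs only the MPEC-MFCQ and allows some eigenvalues to violate the bound. M-stationarity can then fail, and the theorem gives a sharp bound on the rank of the failure.

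Theorem 3.3 extends [1, Theorem 3.5] to symmetric cones. Section 2 contains the preliminaries, Section 3 the convergence results, and Section 4 the examples.

## 2. The Relaxed Problem and Constraint Qualifications

We use the following standard facts [13]. Let $m$ be the rank of $V$. The operators $L_ab=a\circ b$ and $P(a)=2L_a^2-L_{a^2}$ are self-adjoint, and $K$ is self-dual.

**(J1)** Every $a\in V$ can be written as $\sum_{i=1}^m a_ic_i$ with a Jordan frame $c_1,\dots,c_m$. The rank of $a$ is the number of nonzero eigenvalues $a_i$. The frame gives an orthogonal Peirce decomposition $V=\bigoplus_{i\le j}V_{ij}$, and we put $V_{ji}=V_{ij}$. On $V_{ij}$, the operators $L_a$ and $P(a)$ are multiplication by $(a_i+a_j)/2$ and $a_ia_j$, respectively. The set of frames is compact, and the projections $b\mapsto b_{ij}$ depend continuously on the frame.

**(J2)** We have $V_{ij}\circ V_{ij}\subset V_{ii}+V_{jj}$ and $V_{ij}\circ V_{jl}\subset V_{il}$ for $i\ne l$. Two Peirce spaces with no common index have product zero. For an index set $I$, the space $V_I=\sum_{i,j\in I}V_{ij}$ is a subalgebra with unit $c_I=\sum_{i\in I}c_i$ and cone $K\cap V_I$. We write $b_I$ for the projection of $b$ onto $V_I$.

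**(J3)** For $a\in\operatorname{int}K$, the operator $P(a)$ maps $K$ onto itself, preserves rank, and has inverse $P(a^{-1})$. Moreover, $(P(a)b)^{-1}=P(a^{-1})b^{-1}$ for invertible $b$. For every $a\in V$, we have $\exp L_a=P(\exp(a/2))$.

**(J4)** If $(x,y)\in\Omega$, then $x\circ y=0$ and $x,y$ have a common frame; see [14].

For symmetric matrices, $a\circ b=(ab+ba)/2$, $P(a)b=aba$, and $b_I$ is a principal block in a suitable orthonormal basis.

**Lemma 2.1.** *Fix a frame and a partition $I,I_+,I_-$ of $\{1,\dots,m\}$. Suppose that, for all $i\in I$, we have $b_{ij}=0$ for $j\in I_+$ and $a_{ij}=0$ for $j\in I_-$. Then $(a\circ b)_I=a_I\circ b_I$.*

*Proof.* By (J2), any further contribution to $(a\circ b)_I$ comes from a product $a_{ij}\circ b_{lj}$ with $i,l\in I$ and $j\notin I$. One factor of each such product is zero. □

Let $F$ be the feasible set of (2). For $\bar z\in F$, put $\bar G=G(\bar z)$, $\bar H=H(\bar z)$ and $\mathcal I_g(\bar z)=\{l:g_l(\bar z)=0\}$. Consider the conditions
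$$\nabla f(\bar z)+\nabla g(\bar z)\lambda+\nabla h(\bar z)\mu-G'(\bar z)^*u-H'(\bar z)^*v=0,\quad \lambda\ge0,\quad\lambda^Tg(\bar z)=0, \tag{4}$$
$$\bar G\circ u=\bar H\circ v. \tag{5}$$
Denote the regular and limiting normal cones by $\widehat N$ and $N$, as in [15]. The point $\bar z$ is *M-stationary* if (4) holds with $-(u,v)\in N_\Omega(\bar G,\bar H)$. It is *strongly stationary* if (4) holds with $-(u,v)\in\widehat N_\Omega(\bar G,\bar H)$. Strong stationarity implies *B-stationarity*, that is, $\nabla f(\bar z)^Td\ge0$ for all $d$ tangent to $F$ at $\bar z$.

For the orthant, $-(u,v)\in N_\Omega(\bar G,\bar H)$ means that (5) holds and
$$u_iv_i=0\quad\text{or}\quad u_i,v_i>0\qquad\text{whenever }\bar G_i=\bar H_i=0. \tag{6}$$

**Definition 2.1.** The point $\bar z$ has *M-defect at most $r$* if there are multipliers satisfying (4)–(5) and an element $w\in K$ of rank at most $r$ such that $-(u,v+w)\in N_\Omega(\bar G,\bar H)$.

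A point with M-defect zero is M-stationary. For the orthant, M-defect at most $r$ implies that (6) fails for at most $r$ indices.

**Definition 2.2.** Let $\mathcal N$ be the linear space of all $(\lambda,\mu,u,v)$ that satisfy (5), $\lambda_l=0$ for $l\notin\mathcal I_g(\bar z)$, and
$$\nabla g(\bar z)\lambda+\nabla h(\bar z)\mu-G'(\bar z)^*u-H'(\bar z)^*v=0.$$
The *rank deficiency* at $\bar z$ is $\kappa=\dim\mathcal N$. The *MPEC-LICQ* holds if $\kappa=0$. The *MPEC-MFCQ* holds if $\mathcal N$ has no nonzero element with $\lambda\ge0$.

For the orthant these are the usual conditions, and $\kappa$ is the number of active gradients minus their rank.

Let $F_\epsilon$ be the set of $z$ for which $(z,s)$ is feasible for (3) for some $s$. Define
$$\mathcal L_\epsilon(z,s,\lambda,\mu,\sigma)=f(z)+\lambda^Tg(z)+\mu^Th(z)+\big\langle\sigma,(G(z)+s)\circ(H(z)+s)-\epsilon^2e\big\rangle .$$
For feasible $(z,s)$, let $T_\epsilon(z)$ be the space of all $d$ such that
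$$\nabla g_l(z)^Td=0\ \ (l\in\mathcal I_g(z)),\quad\nabla h(z)^Td=0,\quad (H(z)+s)\circ G'(z)d+(G(z)+s)\circ H'(z)d=0 .$$

**Proposition 2.1.** *(a) In (3), $s$ is a continuous function of $z$. The set $F_\epsilon$ is closed and contains $F$. If $z^k\in F_{\epsilon_k}$, $\epsilon_k\to0$ and $z^k\to\bar z$, then $\bar z\in F$.*

*(b) Let $K=\mathbb R^m_+$. Then $F_\epsilon$ is given by $g\le0$, $h=0$ and (1). Let $z$ be a stationary point of that formulation, with Lagrangian $f+\lambda^Tg+\mu^Th-\delta^T\Phi_\epsilon+\gamma^T\Psi_\epsilon$. Then this Lagrangian equals $\mathcal L_\epsilon(\cdot,s,\lambda,\mu,\gamma-\delta)$, and $T_\epsilon(z)$ is contained in the tangent space of the active constraints.*

*Proof.* (a) Let $x=G(z)+s$ and $y=H(z)+s$. Since $L_x$ is invertible, $x\circ y=\epsilon^2e$ gives $y=\epsilon^2x^{-1}$. Thus $x,y$ have a common frame, and the second line of (3) is equivalent to
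$$2s=R-G(z)-H(z),\qquad R:=\big((G(z)-H(z))^2+4\epsilon^2e\big)^{1/2}.$$
This proves continuity and closedness. If $z\in F$, then $G(z)+H(z)=|G(z)-H(z)|$ by (J4), so the eigenvalues of $s$ lie in $[0,\epsilon]$. The last assertion follows by passing to the limit in (3), where $s=O(\epsilon)$.

(b) Omit the index $i$ and put $S=G+H$. Then
$$4\Psi=S^2-R^2,\qquad 4\Phi=(S+2\epsilon)^2-R^2,\qquad \Phi-\Psi=\epsilon(S+\epsilon).$$
Since $R\ge2\epsilon$, it follows that $\Psi\le0\le\Phi$ is equivalent to $R-2\epsilon\le S\le R$, that is, to $0\le s\le\epsilon$. At such a point, $\Psi=0$ means $s=0$, and $\Phi=0$ means $s=\epsilon$. The remaining assertions follow from this and complementary slackness. □

We now fix notation for a sequence $z^k\in F_{\epsilon_k}$ with $z^k\to\bar z$ and $\epsilon_k\to0$. Write
$$x^k=G(z^k)+s^k=\sum_ix_i^kc_i^k,\qquad y^k=H(z^k)+s^k=\sum_iy^k_ic^k_i,\qquad x^k_iy^k_i=\epsilon_k^2 .$$
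After passing to a subsequence, the frames converge to a frame $c_1,\dots,c_m$, and $x^k_i/\epsilon_k\to\xi_i\in[0,\infty]$. Put
$$I=\{i:0<\xi_i<\infty\},\qquad I_+=\{i:\xi_i=\infty\},\qquad I_-=\{i:\xi_i=0\}.$$
Both $\bar G$ and $\bar H$ are diagonal in the limit frame, and their eigenvalues with indices in $I$ vanish. Peirce components of the terms of a sequence refer to the $k$th frame, and those of its limit refer to the limit frame.

The operator $\Theta_k=L_{x^k+y^k}^{-1}L_{y^k}$ acts on the Peirce spaces of the $k$th frame by the factors
$$\frac{y_i^k+y_j^k}{x_i^k+x_j^k+y_i^k+y_j^k}\in(0,1).$$
We may assume that these factors converge to numbers $\theta_{ij}$, so that $\Theta_k\to\Theta$. For $i\in I$,
$$\theta_{ij}=\frac1{1+\xi_i\xi_j}\ \ (j\in I),\qquad\theta_{ij}=0\ \ (j\in I_+),\qquad\theta_{ij}=1\ \ (j\in I_-). \tag{7}$$
Finally, let $Y=\mathbb R^{\mathcal I_g(\bar z)}\times\mathbb R^q\times V\times V_I$ and define $A_k:\mathbb R^n\to Y$ by
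$$A_kd=\Big(\big(\nabla g_l(z^k)^Td\big)_{l\in\mathcal I_g(\bar z)},\ \nabla h(z^k)^Td,\ \Theta_kG'(z^k)d+(\mathrm{Id}-\Theta_k)H'(z^k)d,\ (G'(\bar z)d)_I\Big).$$
The last component uses the limit frame. The maps $A_k$ converge to a map $A$. For large $k$, we have $d\in T_{\epsilon_k}(z^k)$ whenever the first three components of $A_kd$ vanish.

**Lemma 2.2.** *The range of $A$ has codimension at most $\kappa$ in $Y$.*

*Proof.* Let $(\lambda,\mu,b,a)$ be orthogonal to the range. Extend $\lambda$ by zeros, and put $u=-\Theta b-a$ and $v=\Theta b-b$. The identity $L_{x^k}\Theta_k=L_{y^k}(\mathrm{Id}-\Theta_k)$ passes to the limit, and $\bar G\circ a=0$. Hence (5) holds and $(\lambda,\mu,u,v)\in\mathcal N$.

This linear correspondence is injective. Indeed, $u=v=0$ gives $b=-a\in V_I$ and $(\mathrm{Id}-\Theta)b=0$, so $a=b=0$ by (7). □

**Proposition 2.2.** *Let the MPEC-LICQ hold at $\bar z$, let $\epsilon_k\to0$, and let $z^k\to\bar z$ be local minimizers of $C^2$ functions $f_k$ on $F_{\epsilon_k}$. For large $k$, there are multipliers $\lambda^k\ge0,\mu^k,\sigma^k$ with $(\lambda^k)^Tg(z^k)=0$ such that, with $f_k$ in place of $f$, the gradient $\nabla_z\mathcal L_{\epsilon_k}$ vanishes at $z^k$ and $\nabla^2_z\mathcal L_{\epsilon_k}$ is positive semidefinite on $T_{\epsilon_k}(z^k)$.*

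*Proof.* Fix $s=s^k$ in (3). Near $z^k$, this leaves an ordinary nonlinear program in $z$, of which $z^k$ is a local minimizer. By Lemma 2.2, every subsequence has a further subsequence along which $A_k$ is onto. Since $L_{x^k+y^k}$ is invertible, the program satisfies the ordinary LICQ at $z^k$ for all large $k$. The classical first- and second-order necessary conditions give the result. □

## 3. Convergence Analysis

Let $\epsilon_k>0$ tend to zero. We call a sequence $z^k\in F_{\epsilon_k}$ *asymptotically stationary*, with multipliers $(\lambda^k,\mu^k,\sigma^k)$, if
$$\lambda^k\ge0,\qquad(\lambda^k)^Tg(z^k)=0,\qquad\nabla_z\mathcal L_{\epsilon_k}(z^k,s^k,\lambda^k,\mu^k,\sigma^k)\to0 .$$
By Proposition 2.1(b), this includes the stationary sequences of [1]. Put
$$u^k=-y^k\circ\sigma^k,\qquad v^k=-x^k\circ\sigma^k,\qquad \ell_k=f+(\lambda^k)^Tg+(\mu^k)^Th-\langle u^k,G\rangle-\langle v^k,H\rangle .$$
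Then $\nabla\ell_k(z^k)\to0$. Since $L_{x^k}$ and $L_{y^k}$ commute, we also have $x^k\circ u^k=y^k\circ v^k$. The Hessian $W_k=\nabla_z^2\mathcal L_{\epsilon_k}(z^k,s^k,\lambda^k,\mu^k,\sigma^k)$ satisfies
$$d^TW_kd=d^T\nabla^2\ell_k(z^k)d+2\langle\sigma^k,G'(z^k)d\circ H'(z^k)d\rangle . \tag{8}$$
As in [1], $W_k$ is *bounded below with constant* $\alpha_k\ge0$ on a subspace if $d^TW_kd\ge-\alpha_k\|d\|^2$ there.

**Theorem 3.1.** *Let $\{z^k\}$ be asymptotically stationary. Let $\bar z$ be an accumulation point at which the MPEC-MFCQ holds, with rank deficiency $\kappa$. Suppose that $W_k$ is bounded below with constant $\alpha_k$ on a subspace of codimension at most $\nu$ in $T_{\epsilon_k}(z^k)$, and that $\epsilon_k\alpha_k\to0$. Then $\bar z$ has M-defect at most $\kappa+\nu$.*

*If $K$ is the cone of real positive semidefinite matrices, then $\bar z$ has M-defect at most $r$ for some integer $r\ge0$ with $r(r+1)/2\le\kappa+\nu$.*

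*In particular, for every symmetric cone, $\bar z$ is M-stationary if the MPEC-LICQ holds and $\nu=0$.*

*Proof.* We pass to a subsequence converging to $\bar z$ and use the notation of Section 2.

*Step 1: limits of the multipliers.* The sequence $(\lambda^k,\mu^k,u^k,v^k)$ is bounded. Otherwise, normalization would give a nonzero element of $\mathcal N$ with $\lambda\ge0$. We may thus assume that it converges to $(\bar\lambda,\bar\mu,\bar u,\bar v)$, which satisfies (4)–(5).

Since $u^k+v^k=-(x^k+y^k)\circ\sigma^k$, we have
$$\epsilon_k\sigma^k_{ij}=-\frac{2\epsilon_k}{x_i^k+x_j^k+y_i^k+y_j^k}\,(u^k+v^k)_{ij}. \tag{9}$$
The scalar factor converges, and its limit is zero unless $i,j\in I$. Hence $\epsilon_k\sigma^k\to\bar\sigma$ for some $\bar\sigma\in V_I$.

For real $t$, put $X^t=\sum_{i\in I}\xi_i^tc_i$, and write $X=X^1$. Then $\bar u_I=-X^{-1}\circ\bar\sigma$ and $\bar v_I=-X\circ\bar\sigma$. Because $\xi_i^{-1}+\xi_j^{-1}=(\xi_i+\xi_j)/(\xi_i\xi_j)$, this gives $\bar u_I=P(X^{-1})\bar v_I$. Applying the scaling familiar from interior-point methods, we obtain an $\omega\in V_I$ such that
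$$\bar u_I=P(X^{-1/2})\omega,\qquad\bar v_I=P(X^{1/2})\omega . \tag{10}$$
Let $\omega=\omega_+-\omega_-$ be the decomposition into positive and negative parts. Put
$$w=P(X^{1/2})\omega_-\in K,\qquad r=\operatorname{rank}w=\operatorname{rank}\omega_- .$$
If $I$ is empty, all these elements are zero.

*Step 2: the inclusion $-(\bar u,\bar v+w)\in N_\Omega(\bar G,\bar H)$.* We first describe a family of regular normals. Let $(x,y)\in\Omega$ and $\sigma\in V$, and let $a,b\in K$ satisfy $\langle a,x\rangle=\langle b,y\rangle=0$. Then
$$(y\circ\sigma-a,\ x\circ\sigma-b)\in\widehat N_\Omega(x,y). \tag{11}$$
To see this, let $(x',y')\in\Omega$. Since $x\circ y=x'\circ y'=0$, the inner product of the pair in (11) with $(x'-x,y'-y)$ equals
$$-\langle\sigma,(x'-x)\circ(y'-y)\rangle-\langle a,x'\rangle-\langle b,y'\rangle .$$
This is at most a constant times $\|(x'-x,y'-y)\|^2$, which proves (11).

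Let $V_I^k$, $c_I^k$ and $X_k^t=\sum_{i\in I}\xi_i^tc_i^k$ be formed with the $k$th frame. Let $\omega^k$ be the projection of $\omega$ onto $V_I^k$. Its positive and negative parts $\omega^k_\pm$ lie in $V_I^k$ and converge to $\omega_\pm$. Define
$$\hat x^k=\sum_{i\in I_+}x_i^kc_i^k,\qquad \hat y^k=\sum_{i\in I_-}y_i^kc_i^k+\epsilon_kP(X_k^{-1/2})\omega_-^k,$$
$$a^k=P(X_k^{-1/2})\omega^k_+,\qquad b^k=P(X_k^{1/2})\omega^k_+,\qquad\hat\sigma^k=\sigma^k-\sigma^k_I+\epsilon_k^{-1}c_I^k .$$
Then $(\hat x^k,\hat y^k)\in\Omega$ and $a^k,b^k\in K$. Moreover, $\langle a^k,\hat x^k\rangle=0$ and $\langle b^k,\hat y^k\rangle=\epsilon_k\langle\omega^k_+,\omega^k_-\rangle=0$. Thus (11) applies to these elements.

Both $\hat x^k-x^k$ and $\hat y^k-y^k$ are $O(\epsilon_k)$, while $\epsilon_k(\sigma^k-\sigma^k_I)\to0$ by (9). Therefore $(\hat x^k,\hat y^k)\to(\bar G,\bar H)$ and
$$\hat y^k\circ\hat\sigma^k=-(u^k-u^k_I)+P(X_k^{-1/2})\omega^k_-+o(1),\qquad\hat x^k\circ\hat\sigma^k=-(v^k-v^k_I)+o(1).$$
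By (10), it follows that
$$(\hat y^k\circ\hat\sigma^k-a^k,\ \hat x^k\circ\hat\sigma^k-b^k)\to-(\bar u,\bar v+w).$$
This proves the inclusion.

*Step 3: a curvature identity.* We claim that
$$\big\langle\bar\sigma,\ (P(X^{1/2})\zeta)\circ(-P(X^{-1/2})\zeta)\big\rangle=\langle\omega,\zeta^2\rangle\qquad\text{for all }\zeta\in V_I. \tag{12}$$
By (J3), applied in $V_I$, we have for small $t$
$$\big(P(X^{1/2})(c_I+t\zeta)\big)\circ\big(P(X^{-1/2})(c_I+t\zeta)^{-1}\big)=c_I .$$
Expanding $(c_I+t\zeta)^{-1}=c_I-t\zeta+t^2\zeta^2-\cdots$ and comparing the coefficients of $t^2$ gives
$$(P(X^{1/2})\zeta)\circ(-P(X^{-1/2})\zeta)=-X\circ P(X^{-1/2})\zeta^2 .$$
The inner product of the right-hand side with $\bar\sigma$ is $\langle\bar v_I,P(X^{-1/2})\zeta^2\rangle$. By (10), this equals $\langle\omega,\zeta^2\rangle$.

*Step 4: the bound on $r$.* Choose a frame of $V_I$ that diagonalizes $\omega$. Let $E$ be the subalgebra, as in (J2), that belongs to the $r$ negative eigenvalues. Then $\dim E\ge r$, and $\dim E=r(r+1)/2$ for real symmetric matrices. The element $\omega_+$ is orthogonal to $E$, and $\omega_-$ lies in the interior of the cone of $E$. Hence
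$$\langle\omega,\zeta^2\rangle<0\qquad\text{for all }\zeta\in E\setminus\{0\}. \tag{13}$$

It remains to show that $\dim E\le\kappa+\nu$. Suppose otherwise. Let $Z=(\ker A)^\perp$ and
$$D_k=\big\{d\in Z:\ A_kd\in\{0\}\times\{0\}\times\{0\}\times P(X^{1/2})E\big\}.$$
For large $k$, we have $D_k\subset T_{\epsilon_k}(z^k)$. Lemma 2.2 gives $\dim Z\ge\dim Y-\kappa$, so
$$\dim D_k\ge\dim Z-(\dim Y-\dim E)\ge\dim E-\kappa>\nu .$$
Thus $D_k$ contains a unit vector $d^k$ with $(d^k)^TW_kd^k\ge-\alpha_k$. We may assume that $d^k\to d$. Put $a=G'(\bar z)d$ and $b=H'(\bar z)d$. The matrices $\nabla^2\ell_k(z^k)$ are bounded by Step 1. Multiplying (8) by $\epsilon_k$ and passing to the limit, we obtain
$$\langle\bar\sigma,a\circ b\rangle\ge0 . \tag{14}$$

Since $d$ is a unit vector of $Z$, we have $Ad\ne0$. By the definition of $D_k$,
$$\Theta a+(\mathrm{Id}-\Theta)b=0,\qquad a_I=P(X^{1/2})\zeta\quad\text{for some }\zeta\in E\setminus\{0\}.$$
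By (7), the first equation shows that $a,b$ satisfy the hypotheses of Lemma 2.1 and that
$$b_I=-P(X^{-1})a_I=-P(X^{-1/2})\zeta .$$
Lemma 2.1, (12) and (13) now give
$$\langle\bar\sigma,a\circ b\rangle=\langle\bar\sigma,a_I\circ b_I\rangle=\langle\omega,\zeta^2\rangle<0,$$
which contradicts (14). □

By Proposition 2.2, Theorem 3.1 applies with $\alpha_k=0$ and $\nu=0$ to local minimizers of (3) whose limit satisfies the MPEC-LICQ. Every such limit is therefore M-stationary. In the setting of [1], we obtain the following.

**Corollary 3.1.** *Let $K=\mathbb R^m_+$, and let $z^k\to\bar z$ be stationary points of the relaxed problems with constraints (1), where $\epsilon=\epsilon_k\to0$. Let $\alpha_k\ge0$ be the least constant with which the Hessian of the Lagrangian is bounded below on the tangent space of the active constraints.*

*(a) If the MPEC-MFCQ holds at $\bar z$ and $\epsilon_k\alpha_k\to0$, then (4)–(5) has a solution that violates (6) for at most $\kappa$ indices.*

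*(b) If the MPEC-LICQ holds at $\bar z$, then $\bar z$ is M-stationary if and only if $\epsilon_k\alpha_k\to0$.*

*Proof.* Part (a) and the sufficiency in (b) follow from Proposition 2.1(b) and Theorem 3.1.

For the necessity, let $\bar z$ be M-stationary. By Step 1 above, $(\lambda^k,\mu^k,u^k,v^k)$ converges to the unique solution of (4)–(5), and this solution satisfies (6). Whenever $\gamma_i^k>0$, we have $u_i^k,v_i^k<0$ and $(\epsilon_k\gamma^k_i)^2=u_i^kv_i^k$. If this happens infinitely often, then $\bar u_i,\bar v_i\le0$, and so $\bar u_i\bar v_i=0$ by (5)–(6). Hence $\epsilon_k\gamma^k\to0$.

If $\delta_i^k>0$, every tangent vector $d$ satisfies $y_i^k\nabla G_i(z^k)^Td+x_i^k\nabla H_i(z^k)^Td=0$. Since $\sigma_i^k=-\delta_i^k$, the corresponding term of (8) is nonnegative. Consequently, $\alpha_k=O(1+\|\gamma^k\|)=o(1/\epsilon_k)$. □

The next theorem shows that, for $\kappa=\nu=0$, the conclusion of Theorem 3.1 is the strongest possible for every problem and every symmetric cone.

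**Theorem 3.2.** *Let the MPEC-LICQ hold at $\bar z\in F$. Then $\bar z$ is M-stationary if and only if, for some $\epsilon_k\to0$, it is the limit of an asymptotically stationary sequence for which $W_k$ is bounded below on $T_{\epsilon_k}(z^k)$ with constants $\alpha_k=o(1/\epsilon_k)$.*

*Proof.* Sufficiency is contained in Theorem 3.1. Let $\bar z$ be M-stationary. We first show that $-\nabla f(\bar z)\in N_F(\bar z)$. For $(z,a)\in\mathbb R^n\times V$, put
$$\Lambda(z,a)=\big((g_l(z))_{l\in\mathcal I_g(\bar z)},\ h(z),\ \exp(L_a)G(z),\ \exp(-L_a)H(z)\big),$$
and let $C=\mathbb R_-^{\mathcal I_g(\bar z)}\times\{0\}\times\Omega$. By (J3), the map $(x,y)\mapsto(\exp(L_a)x,\exp(-L_a)y)$ takes $\Omega$ onto itself. Thus $\Lambda^{-1}(C)$ coincides with $F\times V$ near $(\bar z,0)$.

A vector $(\lambda,\mu,-u,-v)$ is orthogonal to the range of $\Lambda'(\bar z,0)$ exactly when $(\lambda,\mu,u,v)\in\mathcal N$. Hence this derivative is onto. The change-of-variables formula for maps with surjective derivative [15, Exercise 6.7] gives
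$$N_F(\bar z)\times\{0\}=\Lambda'(\bar z,0)^*N_C(\Lambda(\bar z,0)).$$
The first component of this identity and M-stationarity yield $-\nabla f(\bar z)\in N_F(\bar z)$.

Every limiting normal is a limit of proximal normals [15, Exercise 6.18]. So there are points $\hat z^k\in F$ with $\hat z^k\to\bar z$, and proximal normals $\eta^k$ to $F$ at $\hat z^k$ with $\eta^k\to-\nabla f(\bar z)$. Put
$$f_k(z)=f(z)-(\nabla f(\hat z^k)+\eta^k)^T(z-\hat z^k)+M_k\|z-\hat z^k\|^2 .$$
For sufficiently large $M_k\ge1$, the point $\hat z^k$ is the unique minimizer of $f_k$ on $F\cap B_k$, where $B_k$ is the closed unit ball about $\hat z^k$.

For fixed $k$, Proposition 2.1(a) shows that the minimizers of $f_k$ on $F_\epsilon\cap B_k$ tend to $\hat z^k$ as $\epsilon\to0$. Choose $\epsilon_k$ and such a minimizer $z^k$ with
$$M_k\epsilon_k<1/k,\qquad M_k\|z^k-\hat z^k\|<1/k .$$
Then $z^k\to\bar z$, and $z^k$ is a local minimizer of $f_k$ on $F_{\epsilon_k}$. Furthermore, $\nabla f_k(z^k)-\nabla f(z^k)\to0$ and $\nabla^2f_k-\nabla^2f=2M_k\,\mathrm{Id}$. Proposition 2.2 supplies the required multipliers, with $\alpha_k=2M_k$. □

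We conclude with two conditions for B-stationarity. The first extends [1, Theorem 3.5]. The second is a conic form of the asymptotic weak nondegeneracy of [3].

**Theorem 3.3.** *Let $\bar z$ be an accumulation point of an asymptotically stationary sequence $\{z^k\}$. Then $\bar z$ is strongly stationary, and hence B-stationary, under either of the following conditions.*

*(a) The MPEC-MFCQ holds at $\bar z$, and the smallest eigenvalues of the matrices $W_k$ are bounded below.*

*(b) The assumptions of Theorem 3.1 hold with $\kappa=\nu=0$. In addition, there is an $M>0$ such that every eigenvalue $t$ of $G(z^k)-H(z^k)$ satisfies $|t|\le M\epsilon_k$ or $|t|\ge1/M$.*

*Proof.* We pass to the subsequence in Step 1 of the proof of Theorem 3.1. That step does not use the curvature assumption.

(a) We show that $\{\sigma^k\}$ is bounded. Otherwise, along a subsequence, $\|\sigma^k\|\to\infty$ and $\sigma^k/\|\sigma^k\|\to\sigma\neq0$. Dividing (8) by $\|\sigma^k\|$ gives
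$$\langle\sigma,G'(\bar z)d\circ H'(\bar z)d\rangle\ge0\qquad\text{for all }d\in\mathbb R^n. \tag{15}$$
In the limit frame, let $J_+$ and $J_-$ index the positive eigenvalues of $\bar G$ and $\bar H$, respectively, and let $J$ consist of the remaining indices. Since $(x^k+y^k)\circ\sigma^k$ is bounded, we have $(\bar G+\bar H)\circ\sigma=0$. Thus $\sigma\in V_J$.

Consider the linear map
$$d\mapsto\big(\bar H\circ G'(\bar z)d+\bar G\circ H'(\bar z)d,\ (G'(\bar z)d)_J,\ (H'(\bar z)d)_J\big)\in V_J^\perp\times V_J\times V_J .$$
If $(\rho,a,b)$ is orthogonal to its range, then $(0,0,\bar H\circ\rho+a,\bar G\circ\rho+b)\in\mathcal N$. The MPEC-MFCQ gives $a=b=0$ and $(\bar G+\bar H)\circ\rho=0$, whence $\rho=0$. The map is therefore onto.

Choose $d$ with image $(0,c_J,-\sigma)$. Since the first component is zero, Lemma 2.1 applies to $G'(\bar z)d$ and $H'(\bar z)d$ with the partition $J,J_+,J_-$. The left-hand side of (15) is then $-\|\sigma\|^2<0$, a contradiction.

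We may thus assume that $\sigma^k\to\sigma^*$. Then $-(\bar u,\bar v)=(\bar H\circ\sigma^*,\bar G\circ\sigma^*)$, which is a regular normal by (11).

(b) For $i\notin I$, we have $|x_i^k-y_i^k|/\epsilon_k\to\infty$, so $x_i^k+y_i^k\ge1/M$ for large $k$. By (9), the sequence $\sigma^k-\sigma^k_I$ is bounded, and we may assume that it converges to some $\sigma^*$. Then
$$-(\bar u,\bar v)=(\bar H\circ\sigma^*-\bar u_I,\ \bar G\circ\sigma^*-\bar v_I).$$
Step 4 gives $\omega_-=0$, so $\bar u_I,\bar v_I\in K$ by (10). Both elements are orthogonal to $\bar G$ and $\bar H$, and (11) completes the proof. □

## 4. Examples

The first example shows that the rate in Theorem 3.1 is sharp for every symmetric cone.

**Example 4.1.** Let $\tau>0$, and minimize $-\tau\langle e,x+y\rangle$ over $z=(x,y)\in\Omega$. The MPEC-LICQ holds everywhere. The points $z^k=(\epsilon_ke,\epsilon_ke)$ are stationary, with $s^k=0$ and $\sigma^k=\tau e/\epsilon_k$. We have
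$$T_{\epsilon_k}(z^k)=\{(a,-a):a\in V\},\qquad d^TW_kd=-\frac{\tau}{\epsilon_k}\|d\|^2\quad\text{on }T_{\epsilon_k}(z^k).$$
At the origin, (4) forces $u=v=-\tau e$.

Let $(u',v')\in\widehat N_\Omega(x,y)$ with $u'\in\operatorname{int}K$. Testing with the tangent direction $(x,0)$ gives $x=0$. If $y\notin\operatorname{int}K$, there is a nonzero $c\in K$ orthogonal to $y$, and the tangent direction $(c,0)$ gives a contradiction. So $y\in\operatorname{int}K$, and hence $v'=0$.

It follows that $-(u,v+w)\in N_\Omega(0,0)$ forces $w=\tau e$, which has rank $m$. Thus the origin is not M-stationary, although $\epsilon_k\alpha_k=\tau$ can be arbitrarily small. For symmetric matrices, the choice $\nu=m(m+1)/2$ shows that the bound $r(r+1)/2\le\kappa+\nu$ is attained.

The second example shows that the rank deficiency cannot be omitted.

**Example 4.2.** Consider
$$\min\ -z_1-z_2+\tfrac12z_3\quad\text{s.t.}\quad z_1-z_2\le z_3,\quad z_2-z_1\le z_3,\quad z_1\ge0,\quad z_2\ge0,\quad z_1z_2=0 .$$
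At the origin, the MPEC-MFCQ holds and $\kappa=1$. The points $z^k=(\epsilon_k,\epsilon_k,0)$ are stationary, with $\lambda^k=(1/4,1/4)$ and $\sigma^k=1/\epsilon_k$. Since $T_{\epsilon_k}(z^k)=\{0\}$, the curvature assumption holds with $\alpha_k=0$ and $\nu=0$.

Every solution of (4) at the origin satisfies $\lambda_1+\lambda_2=1/2$, and so
$$u=-1+\lambda_1-\lambda_2\le-\tfrac12,\qquad v=-1-\lambda_1+\lambda_2\le-\tfrac12 .$$
Hence the origin is not M-stationary.

Now combine, in separate variables, $\kappa$ copies of this problem and $\nu$ copies of Example 4.1 with $V=\mathbb R$. The assumptions of Theorem 3.1 hold with these values of $\kappa$ and $\nu$. Every solution of (4) violates (6) at all $\kappa+\nu$ indices. Thus the bound $\kappa+\nu$ is attained for all $\kappa$ and $\nu$.

## 5. Concluding Remarks

The proofs of Theorems 3.1 and 3.3 use the bounds on $s^k$ only through $s^k\to0$. These theorems therefore also apply to the smoothing method obtained by fixing $s=0$ in (3). In Theorem 3.1, the MPEC-MFCQ serves only to bound $(\lambda^k,\mu^k,u^k,v^k)$, and it may be replaced by that boundedness. The identity (12) depends on the Jordan structure, and we make no claim for nonsymmetric cones.
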